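\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,times,float}
\floatstyle{ruled}
\newfloat{algorithm}{h}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{note}{Note}
\newcommand{\qed}{\mbox{\ \ \ }\rule{6pt}{7pt}}
\newenvironment{proof}{\par{\bf Proof:}}{\qed\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\hT}{\hat{\Theta}}
\newcommand{\hA}{\hat{A}}
\newcommand{\hB}{\hat{B}}

\title{Efficient and Near-Optimally Robust Adaptive Control\\ via Life-Long Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classical aim of adaptive control is to stabilize a plant whose linear model is both unknown and inexact. Chen, Ghai, Hazan and Megretski showed how to do this efficiently for fully actuated plants of dimension $d$, tolerating relative model error of order $1/\sqrt d$. They asked what is possible for underactuated plants, and whether the dependence on $d$ can be removed. We answer both questions by treating control as life-long learning, in which the controller remembers only the episodes on which it failed. For every stabilizable plant, we give a polynomial-time controller with singly exponential gain that tolerates model error of order $1/(\gamma\sqrt d)$, where $1/\gamma$ is the $H_\infty$ margin available when the plant is known. This is optimal up to the square root of a logarithm: with even one unactuated coordinate, tolerating error $h$ can force the gain to be doubly exponential in $h^2\gamma^2d$. For fully actuated plants, in contrast, we give an efficient controller that tolerates every $h<1$, which is the limit even for a known plant.
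\end{abstract}

\section{Introduction}

When a linear model of a plant is given, robust control tells us how wrong the model may be and computes a feedback law that tolerates that much error. Far less is understood when the model has to be learned while the plant is running. The model error then corrupts the data we learn from, and because it scales with the signals, it cannot be drowned out by larger inputs. Natural adaptive schemes are known to become unstable for this reason \cite{RVAS85}.

We study the quantitative form of this problem posed by Chen, Ghai, Hazan and Megretski \cite{CGHM22}. The plant is $x_{t+1}=Ax_t+Bu_t+w_t+f_t$, with $n$ states, $m$ inputs and unknown $A,B$; let $d=n+m$. The disturbance $f$ is arbitrary. So is the misspecification $w$, except that its norm so far is at most $h$ times the norm of the trajectory so far. The largest $h$ a controller tolerates is its {\em robustness}, and the factor by which it may amplify $f$ is its {\em gain}. Gain exponential in the dimension is unavoidable even when $h=0$ \cite{CH21}. We therefore call a controller efficient if it uses polynomial time per step and its gain is at most exponential in a polynomial.\footnote{Some such restriction is needed to exclude trying all feedback laws one after another. That is cheap per step, but may take exponentially many steps, during which the state keeps growing.}

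For {\em fully actuated} plants, where $B$ is square and invertible, \cite{CGHM22} give an efficient controller with robustness of order $1/\sqrt n$. They leave two questions open. Are there efficient and optimally robust controllers for underactuated plants? And can the robustness of an efficient controller be independent of the dimension?

Our approach comes from the life-long learning algorithm of Balcan, Blum and Vempala \cite{BBV15}. Their learner tries to solve each new task as a linear combination of a few remembered solutions. It remembers a task only when this fails, so the dimension limits the number of failures. The delicate point is that remembered solutions are inexact, and their errors propagate through the combinations. For us the tasks are stretches of a trajectory, the remembered objects are transitions, and a failure is a large increase in energy. There is also a new difficulty, which is that the controller generates its own tasks. It must act so that {\em every} failure contains something new, even though its current model may not be stabilizable.

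In Section~\ref{se:general} we carry this out for all stabilizable plants. If a known plant admits $H_\infty$ norm $\gamma$, and hence robustness $1/\gamma$, our controller achieves robustness $1/(180\gamma\sqrt d)$ without knowing the plant. The robustness has no further dependence on the size of $A$ and $B$, and the misspecification may depend on inputs as well as states. For bounded $\gamma$ and bounded matrices the gain is $2^{O(d)}$.

In Section~\ref{se:lower} we show that losing $\sqrt d$ is necessary, up to the square root of a logarithm, already for plants with a known $B$ and a single unactuated coordinate. In Section~\ref{se:full} we show that the loss disappears under full actuation: every $h<1$ can then be tolerated efficiently. So the answer to the second question is yes for fully actuated plants and no in general.

\subsection{Related Work}

The closest work is \cite{CGHM22}. For fully actuated plants with matrices of norm at most $M$ and $\sigma_{\min}(B)\ge L$, it obtains robustness $\Omega(1/\sqrt n)$ with gain $(Mn/L)^{O(n)}$. It also explains why the small gain theorem yields only exponentially small robustness. Cusumano and Poolla \cite{CP88} obtain dimension-free robustness by switching through an exponentially large family of controllers. Our lower bound shows that, for underactuated plants, a search of exponential length cannot be avoided.

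Other adversarial guarantees start from a finite list of candidate plants \cite{Ran21}, or from a known convex set of controllable plants with bounded disturbances \cite{YHW23}. Writing the current state as a combination of past data is standard in data-driven control \cite{DT20}, and Ho and Doyle \cite{HD19} use it online for fully actuated plants with bounded disturbances. To our knowledge, no efficient controller with inverse-polynomial robustness was known for general stabilizable plants.

The scheme of \cite{BBV15} has been developed within life-long learning in \cite{CLV22,WZV25}, and a square-root loss in error propagation appears in \cite{CLV22}. We also borrow several standard tools. Measuring novelty by the length of a coefficient vector comes from linear bandits \cite{Auer02}, and the explore-or-exploit dichotomy from \cite{KS02}. Rewarding novelty through an indefinite quadratic cost appears in \cite{CKM19,AL20}, in stochastic settings with a stabilizing controller given. The use of inertia in quadratic games follows \cite{HSK99}, and our decay estimate is a Combes--Thomas argument \cite{CT73}.

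\section{Preliminaries}

Write $z_t=(x_t,u_t)\in\R^n\times\R^m$ and $\Theta=[A\ B]$. The plant is
\begin{equation}\label{eq:plant}
x_0=0,\qquad x_{t+1}=\Theta z_t+w_t+f_t .
\end{equation}
The controller sees $x_t$ before choosing $u_t$, and knows a bound $M\ge1$ on $\|\Theta\|$. Matrix norms are operator norms. The norm of a sequence is the Euclidean norm of its concatenation, and $z_{0:t}$ denotes $(z_0,\ldots,z_t)$. An adaptive adversary chooses $f$ freely, and chooses $w$ subject to
\begin{equation}\label{eq:mis}
\|w_{0:t}\|\le h\|z_{0:t}\|\quad\mbox{for all }t.
\end{equation}
We speak of {\em state misspecification} when the stronger condition $\|w_{0:t}\|\le h\|x_{0:t}\|$ holds, as in \cite{CGHM22}. A controller has gain $G$ if it guarantees $\|z_{0:T}\|\le G\|f_{0:T-1}\|$ for all $T$. It is given no bound on $f$. Running times count real arithmetic operations, square roots and comparisons.

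\begin{definition}\label{def:stab}
$\Theta$ is {\em $\gamma$-stabilizable} if there is a matrix $K^*$ such that every finite sequence $z_1,\ldots,z_k$ with $u_t=K^*x_t$ satisfies, with $z_0=0$,
\[
\sum_{t=1}^k\|z_t\|^2\le\gamma^2\sum_{t=1}^k\|x_t-\Theta z_{t-1}\|^2 .
\]
\end{definition}

This says that the closed loop has $H_\infty$ norm at most $\gamma$. Every stabilizable plant satisfies it for some $\gamma$, and necessarily $\gamma\ge1$. A controller that knew $K^*$ would get $\|z\|\le\gamma(h\|z\|+\|f\|)$, and so would tolerate every $h<1/\gamma$.

We use the Courant--Fischer theorem and the additivity of inertia: if a symmetric matrix has an invertible principal submatrix, then its numbers of positive, negative and zero eigenvalues are the sums of those of the submatrix and of its Schur complement. Inertia, and a basis diagonalizing a quadratic form, can be computed by symmetric Gaussian elimination.

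\section{Life-long Control of Stabilizable Systems}\label{se:general}

In this section $\Theta$ is $\gamma$-stabilizable for a known $\gamma$. The controller works in {\em episodes}. It derives a policy from its memory and follows that policy. If the energy grows by a large factor, the episode is finished and stored. We first describe the memory and show that it can absorb only a few novel episodes. We then construct policies under which every finished episode is novel. Throughout, let
\[
\sigma=\frac1{5\gamma},\qquad \beta=\frac\sigma6,\qquad \lambda=\frac{\beta}{2M},\qquad \eta=\frac{\beta}{2\sqrt d}.
\]

\subsection{Remembering failures}

In \cite{BBV15} a vector counts as new if it is far from the span of those remembered. That test allows errors to grow exponentially. Take $a_1=e_1$ and $a_i=e_{i-1}+e_i/2$ for $2\le i\le k$, and perturb only $a_1$, by $2^{1-k}e_{k+1}$. Each vector still has angle at least $\arctan(1/2)$ to the span of its predecessors. But the perturbed vectors are all orthogonal to $\sum_{i\le k}(-1/2)^{k-i}e_i+(-1)^ke_{k+1}$, which has length less than 2. So $e_k$, which lies in the original span, is at distance more than $1/2$ from the perturbed span.\footnote{For large $k$ this contradicts the linear error bound stated in Lemma 3 of the arXiv version of \cite{BBV15}. We use their algorithmic idea but not that lemma.} We will instead count a vector as new if it is not a {\em short} combination of those remembered.

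The memory is a pair of matrices $(V,C)$. A {\em fresh} memory has $V=\lambda^2I_d$ and $C=0$. To store an episode $z=(z_1,\ldots,z_k)$, indexed from its own start and with successor states $x_2,\ldots,x_{k+1}$, we set
\begin{equation}\label{eq:store}
V\leftarrow\Big(1-\frac1{2d}\Big)V+\frac{\lambda^2}{2d}I+\sum_{t}\frac{z_tz_t^\top}{\|z\|^2},
\qquad
C\leftarrow\Big(1-\frac1{2d}\Big)C+\sum_t\frac{x_{t+1}z_t^\top}{\|z\|^2}.
\end{equation}
The memory defines a model $\hT=CV^{-1}$ and a novelty matrix $N=\beta V^{-1/2}$. Since $V\succeq\lambda^2I$, we always have $\|N\|\le2M$. For a sequence $z$ we write $Nz=(Nz_t)_t$.

Call an episode {\em accurate} if $\sum_t\|x_{t+1}-\Theta z_t\|^2\le\eta^2\|z\|^2$. Call it {\em novel} if $\|Nz\|\ge2\beta\|z\|$, with $N$ taken just before the episode is stored. Call the memory {\em sound} if $\|(\hT-\Theta)a\|\le\|Na\|$ for all $a\in\R^d$.

\begin{lemma}\label{lem:memory}
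Start from a fresh memory. (a) If all stored episodes are accurate, then the memory is sound. (b) If all stored episodes are novel, then there are at most $J=\lfloor d\log_2(3/\lambda^2)\rfloor$ of them.
\end{lemma}
\begin{proof}
(a) Write $V=ZZ^\top$ and $C=YZ^\top$. The first $d$ columns of $Z$ form $\lambda I$, and those of $Y$ are zero. The remaining columns are the stored vectors $z_t$ and $x_{t+1}$, multiplied by the square roots of their current weights. The error matrix $\Xi=Y-\Theta Z$ satisfies
\[
\|\Xi\|^2\le\lambda^2M^2+\eta^2\sum_{j\ge0}\Big(1-\frac1{2d}\Big)^j=\frac{\beta^2}4+\frac{\beta^2}2\le\beta^2 .
\]
Now $(\hT-\Theta)a=\Xi Z^\top V^{-1}a$, and $\|Z^\top V^{-1}a\|=\|V^{-1/2}a\|$.

(b) Let $S=\sum_tz_tz_t^\top/\|z\|^2$. Novelty says that $\tr(V^{-1}S)\ge4$. The updated matrix dominates $(1-\frac1{2d})(V+S)$, so its determinant is at least
\[
\tfrac12\big(1+\tr(V^{-1}S)\big)\det V\ge2\det V.
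\]
The determinant starts at $\lambda^{2d}$. It never exceeds $3^d$, because $\tr V\le d\lambda^2+2d\le3d$.
\end{proof}

\subsection{Making every failure novel}

For a sequence $z=(z_1,\ldots,z_k)$ define its {\em defect}
\[
D_kz=\big(x_t-\hT z_{t-1},\ Nz_t\big)_{t=1}^k,\qquad z_0=0.
\]
A sequence has small defect when it starts near zero, nearly follows the model, and contains nothing new. We want a policy whose trajectories all have large defect relative to their size. The feedback $K^*$ has this property, but searching for such a matrix directly is a nonconvex problem. We avoid the search by counting singular values.

Let $D_k'$ be the restriction of $D_k$ to sequences with $x_1=0$. By the singular values of a map $D$ we mean the square roots of the eigenvalues of $D^\top D$. Put
\[
H=1+\Big\lceil\frac4\sigma\ln\frac{12M^4}{\sigma^6}\Big\rceil,\qquad\kappa=\frac{12M^2}{\sigma^2}.
\]

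\begin{definition}
The memory is {\em admissible} if $\|\hT\|\le3M$ and, for each $k\le H+1$, at most $km$ singular values of $D_k$ lie in $[0,3\sigma]$. A horizon $k$ is {\em settled} if at least $km$ singular values of $D_k'$ are less than $\sigma$.
\end{definition}

Both properties can be checked by computing inertia. Input sequences of length $k$ form a space of dimension $km$, so informally a horizon is settled when the memory can explain the response to all of them.

\begin{lemma}\label{lem:admissible}
A sound memory is admissible.
\end{lemma}
\begin{proof}
First, $\|\hT\|\le\|\Theta\|+\|N\|\le3M$. Next, soundness gives $\|x_t-\Theta z_{t-1}\|\le\|x_t-\hT z_{t-1}\|+\|Nz_{t-1}\|$. So on the subspace where $u_t=K^*x_t$ for all $t$, Definition~\ref{def:stab} gives $\|z\|^2\le2\gamma^2\|D_kz\|^2$. This subspace has codimension $km$, and $1/(\sqrt2\gamma)>3\sigma$.
\end{proof}

For the rest of this subsection assume only that the memory is admissible. Then $\|D_k\|\le1+3M+2M\le6M$. Let $Q_k=D_k^\top D_k-4\sigma^2I$, and let $Q_k'$ be its principal submatrix with $x_1$ deleted. Restricting a map to a subspace cannot increase the number of singular values below a threshold. Hence, if $k\le H+1$ is settled, each of $D_k$ and $D_k'$ has exactly $km$ singular values below $\sigma$ and none in $[\sigma,3\sigma]$. Consequently
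\begin{equation}\label{eq:gap}
\mbox{$Q_k$ and $Q_k'$ each have exactly $km$ negative eigenvalues, and inverses of norm at most $\frac1{3\sigma^2}$.}
\end{equation}
For settled $k$ define $W_k=I_n-(Q_k^{-1})_{11}$, where the subscript selects the block belonging to $x_1$. Let $W_0=0$, and write $W[y]$ for $y^\top Wy$.

\begin{lemma}\label{lem:bellman}
Suppose $j\le H+1$ and horizons $1,\ldots,j$ are settled. Then we can compute a matrix $K_j$ with $\|K_j\|\le\kappa$ such that, for all $x,y\in\R^n$ and $a=(x,K_jx)$,
\begin{equation}\label{eq:bellman}
\|x-y\|^2+\|Na\|^2-4\sigma^2\|a\|^2+W_{j-1}[\hT a]\ \ge\ W_j[y].
\end{equation}
\end{lemma}
\begin{proof}
Let $q_j(z;y)=z^\top Q_jz-2x_1^\top y+\|y\|^2$. This is $\|D_jz\|^2-4\sigma^2\|z\|^2$ with the first defect $x_1$ replaced by $x_1-y$. It has a unique stationary point in $z$, where its value is $W_j[y]$. With $q_0=0$ we have
\[
q_j(z;y)=\|x_1-y\|^2+\|Nz_1\|^2-4\sigma^2\|z_1\|^2+q_{j-1}(z_2,\ldots,z_j;\hT z_1).
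\]
Eliminating $z_2,\ldots,z_j$ at their stationary values leaves a function $\phi(x,u)$ of $z_1=(x,u)$. It equals the left side of (\ref{eq:bellman}) at $a=(x,u)$.

The matrix $Q_{j-1}$ is a principal submatrix of $Q_j'$, which is a principal submatrix of $Q_j$. By (\ref{eq:gap}) all three are invertible, with $(j-1)m$, $jm$ and $jm$ negative eigenvalues respectively. So the Schur complement of $Q_{j-1}$ in $Q_j'$ is negative definite, and that of $Q_j'$ in $Q_j$ is positive definite. In other words, $\phi$ is strictly concave in $u$ and $\max_u\phi$ is strictly convex in $x$. Therefore $\min_x\max_u\phi$ is the stationary value $W_j[y]$.

The maximizing $u$ is the $u_1$-component of $-(Q_j')^{-1}Px$, where $P$ is the off-diagonal block of $Q_j$ in the columns of $x_1$. It does not depend on $y$; call it $K_jx$. This gives (\ref{eq:bellman}), and $\|K_j\|\le\|D_j\|^2/(3\sigma^2)\le\kappa$.
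\end{proof}

To run for an unlimited time we need the matrices $W_j$ to have nearly converged. The gap in the singular values gives this too.

\begin{lemma}\label{lem:converge}
If horizons $H$ and $H+1$ are settled, then $\|W_{H+1}-W_H\|\le\sigma^2/(3M^2)$.
\end{lemma}

We prove this in the appendix. The next lemma is the main step. If all horizons are settled we get a feedback law, and otherwise we get an experiment. In both cases the guarantee holds whatever states the plant produces.

\begin{lemma}\label{lem:policy}
(a) Suppose horizons $1,\ldots,H+1$ are settled. Let $z$ be any sequence whose inputs are obtained from its states by applying $K_{H+1}$ for $s\ge0$ steps and then $K_H,\ldots,K_1$. Then $\|D_{s+H}z\|\ge\sigma\|z\|$.

(b) Otherwise, let $k\le H+1$ be the least unsettled horizon. We can compute a unit vector $\nu=(\nu_1,\ldots,\nu_k)\in(\R^m)^k$ such that $\|D_kz\|\ge\sigma\|z\|$ whenever, for some real $c$,
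\[
x_1=0,\qquad u_1=c\nu_1,\qquad u_t=K_{k-t+1}x_t+c\nu_t\quad(2\le t\le k).
\]
\end{lemma}
\begin{proof}
(a) Apply (\ref{eq:bellman}) at each step $t$, with $x=x_t$ and $y=\hT z_{t-1}$. In each of the first $s$ steps, Lemma~\ref{lem:converge} and $\|\hT\|\le3M$ give $W_{H+1}[y]\ge W_H[y]-3\sigma^2\|z_{t-1}\|^2$. The $W$ terms now telescope. Since $z_0=0$ and $W_0=0$, the sum is
\[
\|D_{s+H}z\|^2-4\sigma^2\|z\|^2\ge-3\sigma^2\|z\|^2 .
\]

(b) On the space of sequences with $x_1=0$, consider the form $p(z)=\|D_kz\|^2-\sigma^2\|z\|^2$ and the linear map
\[
\pi(z)=(u_1,\ u_2-K_{k-1}x_2,\ \ldots,\ u_k-K_1x_k).
\]
The kernel $U$ of $\pi$ has codimension $km$. For $z\in U$ we have $z_1=0$, and telescoping (\ref{eq:bellman}) over steps $2,\ldots,k$ gives $\|D_kz\|\ge2\sigma\|z\|$. So $p$ is positive definite on $U$, and its $p$-orthogonal complement $U'$ is a complementary subspace of dimension $km$.

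If $p$ were negative definite on $U'$, then $k$ would be settled. So by diagonalizing $p$ on $U'$ we find a nonzero $z^\circ\in U'$ with $p(z^\circ)\ge0$. By orthogonality, $p\ge0$ on $U+\R z^\circ$. Take $\nu=\pi(z^\circ)/\|\pi(z^\circ)\|$. The sequences in the statement are exactly those in $U+\R z^\circ$.
\end{proof}

\subsection{The controller}

Let $E_t=(\|z_{0:t-1}\|^2+\|x_t\|^2)^{1/2}$ be the norm of everything seen before $u_t$ is chosen. It is nondecreasing in $t$. Put
\[
R=\frac{8M}\beta,\qquad\alpha=(1+\kappa)R,\qquad h_0=\frac\eta3=\frac1{180\gamma\sqrt d}.
\]
Algorithm~\ref{alg:general} combines the two policies. A large disturbance $f$ can corrupt the memory, so, as in \cite{CGHM22}, we start over when we see evidence of one. A fresh memory is always sound, and hence admissible.

\begin{algorithm}
{\bf Input}: $n,m,M,\gamma$.

Play $u_t=0$ until the state is nonzero. Create a fresh memory, and repeat the following.
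\begin{enumerate}\setlength{\itemsep}{0pt}
\item If the memory is inadmissible or holds more than $J$ episodes, replace it by a fresh one.
\item Let $E$ be the current value of $E_t$, and run one episode:
\begin{itemize}
\item[(a)] If horizons $1,\ldots,H+1$ are settled, play $u_t=K_{H+1}x_t$ for as long as $E_t\le2RE$. If this ever fails, use $K_H,\ldots,K_1$ for the next $H$ steps.
\item[(b)] Otherwise, play the $k$ inputs of Lemma~\ref{lem:policy}(b) with $c=\alpha E$.
\end{itemize}
\item Store the episode using (\ref{eq:store}).
\end{enumerate}
\caption{Life-long control of a stabilizable system\label{alg:general}}
\end{algorithm}

Fix a time $T$ and let $F=\|f_{0:T-1}\|$. Call an episode {\em quiet} if it starts with $E\ge F/h_0$.

\begin{lemma}\label{lem:episode}
Let $h\le h_0$. A quiet episode that starts with a sound memory and finishes by time $T$ is accurate and novel.
\end{lemma}
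\begin{proof}
Let $z$ be the episode, indexed from 1, and let $D$ be the defect map of its length. Note that $\|x_1\|\le E$. We first show that
\begin{equation}\label{eq:finished}
\|z\|\ge RE\qquad\mbox{and}\qquad\|Dz\|\ge\sigma\|z\|-7ME .
\end{equation}
In case (a), the stopping rule gives $E+\|z\|>2RE$, and Lemma~\ref{lem:policy}(a) gives the second claim. In case (b), let $z'$ be $z$ with $x_1$ replaced by 0. Then $\alpha E=\|\pi(z')\|\le(1+\kappa)\|z\|$, which is the first claim. Lemma~\ref{lem:policy}(b) applies to $z'$, so $\|Dz\|\ge\|Dz'\|-6ME\ge\sigma(\|z\|-E)-6ME$, which gives the second.

By (\ref{eq:mis}), the misspecification during the episode has norm at most $h_0(E+\|z\|)\le2h_0\|z\|$. The disturbance has norm at most $F\le h_0\|z\|$. So the episode is accurate.

Accuracy and soundness give $\|Dz\|\le E+\eta\|z\|+2\|Nz\|$. Together with (\ref{eq:finished}), this yields
\[
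2\|Nz\|\ge\Big(\sigma-\eta-\frac{8M}R\Big)\|z\|\ge(6\beta-\beta-\beta)\|z\|=4\beta\|z\|,
\]
so the episode is novel.
\end{proof}

\begin{theorem}\label{thm:general}
Assume that $\Theta$ is $\gamma$-stabilizable, that $\|\Theta\|\le M$, and that (\ref{eq:mis}) holds with $h\le1/(180\gamma\sqrt d)$. Then Algorithm~\ref{alg:general} has gain
\[
\exp\big(O(d\gamma\log^3(2M\gamma))\big).
\]
It is deterministic and uses $\mathrm{poly}(d,\gamma,\log M)$ operations per step.
\end{theorem}
\begin{proof}
Consider the episodes started by time $T$. If there are none, then $z_{0:T}=0$. Otherwise the first nonzero state equals some $f_t$, so the first episode starts with $0<E\le F$ and is not quiet. Once an episode is quiet, all later ones are.

We first count the quiet episodes. Each memory is used for at most $J+1$ episodes. Suppose a fresh memory is created at the start of a quiet episode. By induction, using Lemmas~\ref{lem:episode} and \ref{lem:memory}(a), this memory stays sound and receives only novel episodes up to time $T$. By Lemmas~\ref{lem:admissible} and \ref{lem:memory}(b), it is not replaced. So quiet episodes use at most two memories, and there are at most $2J+2$ of them.

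Next we bound the growth in an arbitrary episode, quiet or not. Every input satisfies $\|u_t\|\le(\kappa+\alpha)E_t$, so $\|z_{0:t}\|\le3\alpha E_t$. For $t<T$, (\ref{eq:plant}) and (\ref{eq:mis}) give $E_{t+1}\le(1+M+h)\|z_{0:t}\|+F$. Hence
\[
E_{t+1}+F\le9M\alpha\,(E_t+F).
\]
An episode lasts at most $H+1$ steps beyond the last time at which $E_t\le2RE$. So it multiplies $E_t+F$ by at most $\Lambda=2R(9M\alpha)^{H+1}$.

The last episode that is not quiet starts with $E+F\le2F/h_0$. It follows that
\[
\|z_{0:T}\|\le3\alpha E_T\le\frac{6\alpha}{h_0}\Lambda^{2J+3}F.
\]
We have $J=O(d\log(2M\gamma))$ and $\ln\Lambda=O(\gamma\log^2(2M\gamma))$, which gives the stated gain. Finally, preparing an episode takes $O(H)$ Gaussian eliminations on matrices of order $O(dH)$, in which $N$ enters only through $N^\top N=\beta^2V^{-1}$. The sums in (\ref{eq:store}) are accumulated at cost $O(d^2)$ per step.
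\end{proof}

\begin{note}
Since controllability is not required, the theorem also covers plants observed only through outputs obeying $y_{t+1}=\sum_{i=0}^{\ell-1}(A_iy_{t-i}+B_iu_{t-i})+w_t+f_t$. Stacking the last $\ell$ outputs and $\ell-1$ inputs gives an observed state satisfying (\ref{eq:plant}). The parameters $d$, $M$ and $\gamma$ are then those of the stacked system.
\end{note}

\section{Limits on Robustness for Underactuated Systems}\label{se:lower}

We now show that the factor $\sqrt d$ is inherent. The plant below has one unstable coordinate, which can be influenced only along a hidden direction. A small dead zone conceals that direction from every input that is not already correlated with it. Nearly orthogonal vectors play the same role in lower bounds for misspecified bandits and reinforcement learning \cite{DKWY20,LSW20}.

\begin{theorem}\label{thm:lower}
Let $\gamma\ge8$, $h>0$, $n=m+1$, and $T=\lfloor\frac14\exp(mh^2\gamma^2/128)\rfloor$. For every controller, possibly randomized, there are a $\gamma$-stabilizable plant with $\|\Theta\|\le3$, a memoryless misspecification with $\|w_t\|\le h\|x_t\|$, and a disturbance with $\|f\|=1$, such that $\|x_{T+1}\|\ge2^T$ with probability at least $1/2$. The matrix $B$ may be revealed to the controller.
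\end{theorem}
\begin{proof}
Let $c=\gamma/8\ge1$ and write $x=(\xi,s)\in\R\times\R^m$. For a unit vector $b\in\R^m$ define
\[
\Theta(\xi,s,u)=\big(2\xi+b^\top s/c,\ u\big).
\]
Then $\|\Theta\|\le\sqrt5$, and $B$ does not depend on $b$.

To check Definition~\ref{def:stab}, put $p_t=2\xi_t+b^\top s_t/c$ and use the feedback $u_t=-2cp_tb$. Let $v_t=x_t-\Theta z_{t-1}$, so that $x_t=(p_{t-1},-2cp_{t-1}b)+v_t$, with $p_0=0$. The first summand contributes nothing to $p_t$, and so $|p_t|\le\sqrt5\|v_t\|$. For the whole sequences this gives $\|u\|\le2\sqrt5\,c\|v\|$ and $\|x\|\le(1+\sqrt{5(1+4c^2)})\|v\|\le6c\|v\|$. Hence $\|z\|\le\sqrt{56}\,c\|v\|\le\gamma\|v\|$.

Let $f_0=(1,0)$, and $f_t=0$ afterwards. Let $w_t=(-g_t,0)$, where $g_t$ is $b^\top s_t/c$ clipped to the interval $[-h\|s_t\|,h\|s_t\|]$. Call an input {\em hidden} if $|b^\top u|\le hc\|u\|$. As long as all inputs are hidden, the states are $x_t=(2^{t-1},u_{t-1})$ for $t\ge1$.

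Fix the controller's random choices and feed it these states, which do not involve $b$. This determines inputs $u_0,\ldots,u_{T-1}$. Now draw $b$ uniformly from $\{\pm1/\sqrt m\}^m$. By Hoeffding's inequality, each input fails to be hidden with probability at most $2\exp(-mh^2c^2/2)$. So with probability at least $1/2$ all are hidden. In that case the actual run agrees with the simulated one, and $\xi_{T+1}=2^T$. Averaging over the controller's random choices, some fixed $b$ achieves this with probability at least $1/2$.
\end{proof}

Here $d=2m+1$. So a controller with gain $\exp(\mathrm{poly}(d,\gamma))$ on all these plants has robustness $O\big(\sqrt{\log(d\gamma)}/(\gamma\sqrt d)\big)$, regardless of its running time. This matches Theorem~\ref{thm:general} up to the factor $\sqrt{\log(d\gamma)}$. At $h=1/(2\gamma)$, a controller that knows the plant has gain at most $2\gamma$, while one that must learn it has gain $2^{2^{\Omega(d)}}$.

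\section{Life-long Control of Fully Actuated Systems}\label{se:full}

We turn to the setting of \cite{CGHM22}: $m=n$, $\sigma_{\min}(B)\ge L$ for a known $L\in(0,1]$, and state misspecification. No controller has finite gain for $h=1$, even if it knows that $A=0$ and $B=I$. Indeed, the adversary can choose $w_t=\pm x_t$ with $w_t^\top u_t\ge0$, and then the state never shrinks. We show that $h\le1-\epsilon$ suffices for any known $\epsilon\in(0,1]$.

As in \cite{CGHM22}, we first estimate $B$ using large inputs. We do not attempt to identify $A$ in operator norm. We only predict $Ax_t$ from the remembered transitions and cancel the prediction. The next state is then the prediction error, and a determinant again pays for failures. The estimator is least squares with signal normalization, a classical device \cite{GS84,OPL85}. The point of the analysis is to compare its potential with the logarithm of the energy.

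Let $X_t=\|x_{0:t}\|$, and put
\[
\Gamma=\frac{30n}\epsilon\ln\frac{2M}\epsilon,\qquad M_1=M(1+\sqrt\Gamma),\qquad\tau=\frac{24MM_1\sqrt n}{\epsilon L}.
\]

\begin{algorithm}
{\bf Input}: $n,M,L,\epsilon$.

Play $u_t=0$ until the state is nonzero. Then run the following {\em epoch} repeatedly.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item For $i=1,\ldots,n$: play $u_t=\tau X_te_i$, and let column $i$ of $\hB$ be $x_{t+1}/(\tau X_t)$.
\item Let $s$ be the current time, $V=M^{-2}I_n$ and $C=0$. For $t=s,s+1,\ldots$, with $\hA=CV^{-1}$:
\begin{itemize}
\item[(a)] If $\sigma_{\min}(\hB)<L/2$, or $\|\hA\|>M_1$, or $X_t^2>e^\Gamma X_s^2$, end the epoch.
\item[(b)] Otherwise play $u_t=-\hB^{-1}\hA x_t$ and set $y_t=x_{t+1}+\hA x_t$. Add $x_tx_t^\top/X_t^2$ to $V$, and add $y_tx_t^\top/X_t^2$ to $C$.
\end{itemize}
\end{enumerate}
\caption{Life-long control of a fully actuated system\label{alg:full}}
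\end{algorithm}

\begin{theorem}\label{thm:full}
Assume $m=n$, $\|\Theta\|\le M$, $\sigma_{\min}(B)\ge L$, and state misspecification with $h\le1-\epsilon$. Then Algorithm~\ref{alg:full} uses $\mathrm{poly}(n)$ operations per step and has gain
\[
\Big(\frac{2Mn}{\epsilon L}\Big)^{O(n)}\Big(\frac{2M}\epsilon\Big)^{O(n/\epsilon)}.
\]
\end{theorem}
\begin{proof}
Fix $T$ and let $F=\|f_{0:T-1}\|$. We claim that an epoch starting with $X_t\ge4F/\epsilon$ does not end by time $T$.

In such an epoch each column of $\hB$ has error at most $(M+2)/\tau$. So $\|\hB-B\|\le3M\sqrt n/\tau=\epsilon L/(8M_1)$, and in particular $\sigma_{\min}(\hB)\ge L/2$. The epoch therefore does not end at time $s$. Suppose step 2(b) has been executed at times $s,\ldots,t$, where $t<T$. At each such time $i$,
\[
y_i=Ax_i+\zeta_i,\qquad\mbox{where }\zeta_i=(B-\hB)u_i+w_i+f_i.
\]
Since $\|u_i\|\le2M_1\|x_i\|/L$, we get $\|\zeta_{s:i}\|\le(\epsilon/4+h+\epsilon/4)X_i$. Thus $\|\zeta_{s:i}\|^2\le(1-\epsilon/2)X_i^2$ for $s\le i\le t$. The weights $1/X_i^2$ are nonincreasing, so summation by parts gives
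\begin{equation}\label{eq:noise}
\sum_{i=s}^t\frac{\|\zeta_i\|^2}{X_i^2}\le\Big(1-\frac\epsilon2\Big)\Big(1+\sum_{i=s+1}^t\frac{\|x_i\|^2}{X_i^2}\Big)\le\Big(1-\frac\epsilon2\Big)(1+\Gamma).
\end{equation}
The last step uses $\|x_i\|^2/X_i^2\le\ln(X_i^2/X_{i-1}^2)$ and $X_t^2\le e^\Gamma X_s^2$. For the same reason, $\tr V\le n/M^2+1+\Gamma$ after the update at time $t$.

Let $\Delta=\hA-A$ and $\Psi=\tr(\Delta V\Delta^\top)$. Initially $\Psi\le n$. Consider the update at time $i$, with primes denoting updated values. Put $a=x_i/X_i$ and $\ell=a^\top V^{-1}a$, and let $r=x_{i+1}/X_i=\zeta_i/X_i-\Delta a$. Then $V'=V+aa^\top$ and $\Delta'=\Delta+ra^\top(V')^{-1}$. Expanding gives the usual least-squares identity
\[
\Psi'=\Psi+\|\Delta a\|^2+2r^\top\Delta a+\frac{\ell\|r\|^2}{1+\ell}=\Psi+\frac{\|\zeta_i\|^2}{X_i^2}-\frac{\|r\|^2}{1+\ell}.
\]
On the other hand,
\[
\ln\frac{X_{i+1}^2}{X_i^2}=\ln(1+\|r\|^2)\le\ln(1+\ell)+\frac{\|r\|^2}{1+\ell},\qquad\mbox{and}\qquad1+\ell=\frac{\det V'}{\det V}.
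\]
Adding these and summing over $i$, and using (\ref{eq:noise}) and the trace bound, we find that after the update at time $t$,
\[
\Psi+\ln\frac{X_{t+1}^2}{X_s^2}\ \le\ n+\Big(1-\frac\epsilon2\Big)(1+\Gamma)+n\ln\Big(1+\frac{M^2(1+\Gamma)}n\Big)\ \le\ \Gamma .
\]
For the last inequality, the logarithm is at most $\ln30+3\ln(2M/\epsilon)$, and $2+\ln30\le12\ln2$. Both terms on the left are nonnegative. So $X_{t+1}^2\le e^\Gamma X_s^2$ and $\|\Delta\|^2\le M^2\Psi\le M^2\Gamma$. The epoch therefore does not end at time $t+1$, which proves the claim.

In any epoch $\|u_t\|\le\tau X_t$, so each step before time $T$ multiplies $X_t+F$ by at most $4M\tau$. A whole epoch thus multiplies it by at most $\Lambda=(4M\tau)^{n+1}e^{\Gamma/2}$. The first epoch starts with $X_t\le F$. By the claim, the last epoch that starts with $X_t<4F/\epsilon$ is followed by at most one more. Hence $X_T\le5\Lambda^2F/\epsilon$. Finally, (\ref{eq:plant}) gives $\|u_{0:T-1}\|\le((M+2)X_T+F)/L$, and $\|u_T\|\le\tau X_T$. Substituting the values of $\tau$ and $\Gamma$ gives the stated gain.
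\end{proof}

For any fixed $h<1$, say $h=0.99$, the gain is $(2Mn/L)^{O(n)}$. This has the same form as the bound that \cite{CGHM22} obtain for $h=O(1/\sqrt n)$.

\section{Discussion and Open Problems}

Remembering only failures lets an efficient controller learn an inexact linear model while running the plant. For fully actuated plants, not knowing the model costs no robustness at all. For general stabilizable plants it costs a factor of about $\sqrt d$, and in the worst case this cannot be avoided.

Several gaps remain. Theorems~\ref{thm:general} and \ref{thm:lower} differ by a factor $\sqrt{\log(d\gamma)}$, and we have not determined the best gain when $h$ lies between $1/(\gamma\sqrt d)$ and $1/\gamma$. The exponent of the gain in Theorem~\ref{thm:general} has the right dependence on $d$, but it contains a factor $\gamma$ that we do not know to be necessary. That factor arises because we bound the growth during the last $H$ steps of an episode only crudely. Finally, our lower bound uses about as many inputs as states. When $m\ll n$, the states that matter may lie near a low-dimensional subspace, as the targets do in \cite{BBV15}. Can $d$ then be replaced by $m$ with no loss in the other parameters?

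\appendix
\section{Proof of convergence for settled horizons}

We prove Lemma~\ref{lem:converge}. Recall that the memory is admissible and that horizons $H$ and $H+1$ are settled.

\medskip
\begin{proof}
Fix a unit vector $y\in\R^n$. Let $e$ be the sequence, of whichever length is needed, with $x_1=y$ and all other entries zero. Let $z=Q_H^{-1}e$. We first show that its last entry $z_H$ is very small.

Put $r=D_Hz/(2\sigma)$ and
\[
S=\begin{pmatrix}-2\sigma I&D_H^\top\\ D_H&-2\sigma I\end{pmatrix},\qquad\mbox{so that}\qquad S\binom zr=\binom{e/(2\sigma)}0 .
\]
Every eigenvalue of the symmetric matrix $S$ is either $-2\sigma$ or $-2\sigma\pm s$, where $s$ is a singular value of $D_H$. No such $s$ lies in $[\sigma,3\sigma]$. So the least singular value of $S$ is at least $\sigma$.

Let $\rho=1+\sigma/2$. Let $\Omega$ be the diagonal matrix that gives weight $\rho^{t-1}$ to the coordinates of $z_t$ and of the defect $Nz_t$, and weight $\rho^{t-2}$ to the coordinates of the defect $x_t-\hT z_{t-1}$. The blocks of $S$ containing $\hT$ or $N$ join coordinates of equal weight, so conjugation by $\Omega$ leaves them unchanged. The only entries that change are the ones joining $x_t$ to the defect $x_t-\hT z_{t-1}$. These go from 1 to $\rho^{\pm1}$, and each row and column contains at most one of them. Thus $\|\Omega S\Omega^{-1}-S\|\le\sigma/2$, and the least singular value of $\Omega S\Omega^{-1}$ is at least $\sigma/2$.

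Since $\Omega$ fixes $(e,0)$, we conclude that $\|\Omega(z,r)\|\le\frac2\sigma\cdot\frac1{2\sigma}$. In particular,
\[
\|z_H\|\le\rho^{1-H}/\sigma^2 .
\]

Now let $\bar z$ be $z$ with a zero entry appended. The only new term in the form $Q_{H+1}$ that involves $z_1,\ldots,z_H$ is $\|x_{H+1}-\hT z_H\|^2$. So $Q_{H+1}\bar z-e$ consists of $\hT^\top\hT z_H$ in the position of $z_H$ and $-\hT z_H$ in the position of $x_{H+1}$. Its norm is at most $12M^2\|z_H\|$. By (\ref{eq:gap}),
\[
\|(W_{H+1}-W_H)y\|\le\|Q_{H+1}^{-1}e-\bar z\|\le\frac{12M^2\|z_H\|}{3\sigma^2}\le\frac{4M^2}{\sigma^4}\rho^{1-H}\le\frac{\sigma^2}{3M^2}.
\]
The last inequality follows from $\ln\rho\ge\sigma/4$ and the definition of $H$.
\end{proof}

\end{document}
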